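\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[itemize]{label=--}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\FPGW}{\mathrm{FPGW}}
\newcommand{\FUGW}{\mathrm{FUGW}}
\newcommand{\FMPGW}{\mathrm{FMPGW}}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Fused Partial Gromov--Wasserstein without Auxiliary Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused partial Gromov--Wasserstein (FPGW) problem compares structured objects whose total masses may differ. The main theorem of Bai, Wang, Tran, Du, Wang and Kolouri makes three assertions about it: a problem with total variation penalty reduces to one over partial couplings, minimizers exist, and the optimal value is a (semi-)metric. We give short direct proofs of the last two. The triangle inequality is obtained by multiplying each of two plans by a marginal density of the other and gluing. This shows that the $q$-th root of FPGW is a metric for every $q\ge1$. The first assertion is false as stated, even for two-point spaces. We identify the penalty for which it is true, and we prove that the two original values agree up to a sharp factor of $2$.
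\end{abstract}

\section{Introduction}

An attributed graph has features on its nodes and distances between them. Optimal transport \cite{villani} compares features, the Gromov--Wasserstein (GW) distance \cite{memoli} compares distances, and fused GW \cite{vayer} uses one coupling for both. Unbalanced and partial variants \cite{chapel,sejourne,thual,pgw} allow some mass to stay unmatched. Bai et al.\ \cite{fpgw} introduced the fused partial problem and stated its basic properties as their Theorem~3.1.

The longest part of their proof is the triangle inequality. It adds three auxiliary points to every space, extends the distances by $\infty$, modifies both costs, and identifies the partial problem with a balanced one. After gluing, it shows that the configurations where the modified costs violate the triangle inequality have measure zero. The estimates for the structural term are imported from the unfused case \cite{pgw}, which uses the same construction. Recent work \cite{yz} also relies on \cite{pgw}, and we know of no other proof.

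The closest earlier idea to ours is due to Piccoli and Rossi \cite{pr}. For a Wasserstein cost with a linear mass penalty, they cut two plans down to the minimum of their middle marginals and then compose them. We cut down to the \emph{product} of the two densities. Products commute with tensor squares, so the quadratic penalty of FPGW is controlled in one line. Chhoa et al.\ \cite{chhoa} glue another class of relaxed couplings and obtain an approximate triangle inequality for a different discrepancy. Our use of Minkowski's inequality and of the support of a zero-cost plan follows M\'emoli \cite{memoli}. Exact triangle inequalities for all exponents were known for partial GW \cite{pgw} and for balanced fused GW \cite{zgw}.

The results are as follows.
\begin{itemize}
\item We prove the existence and metric statements of \cite[Theorem~3.1]{fpgw}, the latter in a stronger form. The proofs stay in the original spaces and use only textbook measure theory. No result on GW distances or partial transport is invoked.
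\item We disprove the remaining statement, the reduction to partial couplings.
\item We prove a sharp replacement for it, using the same inequality as for the metric property.
\end{itemize}

\section{Background: Fused and Partial Gromov--Wasserstein Problems}

A metric measure space (mm-space) $\XX=(X,d_X,\mu)$ is a compact metric space with a finite nonnegative Borel measure; we write $\mu\in\Mp(X)$. The total variation norm is $|\cdot|$, so $|\mu|=\mu(X)$. We write $\mu(f)=\int f\,d\mu$ and $\mu^{\otimes2}=\mu\otimes\mu$, and $\alpha\wedge\mu$ is the largest measure below both $\alpha$ and $\mu$.

\subsection{Partial couplings}
Let $\YY=(Y,d_Y,\nu)$ be a second mm-space, and denote the marginals of a plan $\gamma\in\Mp(X\times Y)$ by $\gamma_1,\gamma_2$. For $0\le\rho\le\min(|\mu|,|\nu|)$, set
\[
\Gamma_\le(\mu,\nu)=\{\gamma:\gamma_1\le\mu,\ \gamma_2\le\nu\},\qquad
\Gamma^\rho_\le(\mu,\nu)=\{\gamma\in\Gamma_\le(\mu,\nu):|\gamma|=\rho\}.
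\]
The \emph{mass defect} of $\gamma\in\Gamma_\le(\mu,\nu)$ is
\[
m(\gamma)=|\mu|^2+|\nu|^2-2|\gamma|^2\ge0 .
\]
It vanishes exactly when $\gamma_1=\mu$ and $\gamma_2=\nu$.

\subsection{The fused cost}
Fix $r\ge1$, weights $\omega_1,\omega_2\ge0$ of sum $1$, and Borel functions $C:X\times Y\to[0,\infty)$ and $L:\RR^2\to[0,\infty)$. The fused cost of a plan is
\[
T(\gamma)=\omega_1\int C\,d\gamma+\omega_2\iint L\big(d_X^r(x,x'),d_Y^r(y,y')\big)\,d\gamma(x,y)\,d\gamma(x',y'),
\]
with $0\cdot\infty=0$. Note that $\gamma'\le\gamma$ implies $T(\gamma')\le T(\gamma)$.

For the metric statement, let $\mathcal G$ be the class of mm-spaces with $X\subset\RR^d$ whose inclusion $(X,d_X)\to\RR^d$ is continuous; Remark~\ref{rem:borel} relaxes this. The position of a point in $\RR^d$ is its feature. Write $\XX\sim\YY$ if there is a bijective isometry $\phi:(\supp\mu,d_X)\to(\supp\nu,d_Y)$ such that $\phi_\#\mu=\nu$ and, when $\omega_1>0$, $\phi(x)=x$ for $\mu$-a.e.\ $x$.\footnote{The last condition is omitted from the definition in \cite[Appendix~D]{fpgw}, but it is used in the proof there. It is necessary: if $\omega_1,\lambda>0$, unit masses at two different points of $\RR^d$ are at positive distance.}

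\section{Fused Partial Gromov--Wasserstein problem}

For $\lambda\ge0$, the three problems considered in \cite{fpgw} are\footnote{The main text of \cite{fpgw} prints $\omega_2(L-2\lambda)$ where \eqref{eq:fpgw} has $\omega_2L-2\lambda$. We follow its Appendices~C and~D. With the printed formula, the distance from $\XX$ to itself would be $2\lambda\omega_1|\mu|^2$.}
\begin{align}
\FUGW_\lambda(\XX,\YY)&=\inf_{\gamma\in\Mp(X\times Y)}T(\gamma)+\lambda\big(|\mu^{\otimes2}-\gamma_1^{\otimes2}|+|\nu^{\otimes2}-\gamma_2^{\otimes2}|\big),\label{eq:tv}\\
\FPGW_\lambda(\XX,\YY)&=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}T(\gamma)+\lambda\,m(\gamma),\label{eq:fpgw}\\
\FMPGW_\rho(\XX,\YY)&=\inf_{\gamma\in\Gamma^\rho_\le(\mu,\nu)}T(\gamma).\label{eq:fmpgw}
\end{align}
The first statement of \cite[Theorem~3.1]{fpgw} says that \eqref{eq:tv} equals \eqref{eq:fpgw}. This is false, so we give the unconstrained (``unbalanced'') problem its own name. The penalty for which the reduction does hold is
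\[
\Delta(\alpha,\mu)=|\alpha|^2+|\mu|^2-2|\alpha\wedge\mu|^2 ,
\]
which agrees with $|\mu^{\otimes2}-\alpha^{\otimes2}|$ whenever $\alpha\le\mu$.

\begin{theorem}\label{thm:main}
Let $\XX,\YY$ be mm-spaces.
\begin{enumerate}
\item[(1)] We have
\begin{gather}
\FPGW_\lambda(\XX,\YY)=\inf_{\gamma\in\Mp(X\times Y)}T(\gamma)+\lambda\big(\Delta(\gamma_1,\mu)+\Delta(\gamma_2,\nu)\big),\label{eq:exact}\\
\FUGW_\lambda\le\FPGW_\lambda\le\FUGW_{2\lambda}\le2\,\FUGW_\lambda.\label{eq:compare}
\end{gather}
For all $\omega_2,\lambda>0$, the ratio $\FPGW_\lambda/\FUGW_\lambda$ can be arbitrarily close to $2$.
\item[(2)] If $C$ and $L$ are lower semicontinuous, the infima in \eqref{eq:tv}, \eqref{eq:fpgw} and \eqref{eq:fmpgw} are attained.
\item[(3)] Let $C(x,y)=\|x-y\|^q$ and $L(a,b)=|a-b|^q$ with $1\le q<\infty$, and let $\omega_2,\lambda>0$. Then $\FPGW_\lambda^{1/q}$ is a metric on $\mathcal G/{\sim}$. In particular, $\FPGW_\lambda$ is a semi-metric satisfying
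\begin{equation}\label{eq:relaxed}
\FPGW_\lambda(\XX,\YY)\le2^{q-1}\big(\FPGW_\lambda(\XX,\Sp)+\FPGW_\lambda(\Sp,\YY)\big),\qquad \XX,\Sp,\YY\in\mathcal G,
\end{equation}
and it is a metric for $q=1$.
\end{enumerate}
\end{theorem}

The three statements are proved in Appendices~\ref{app:relation}, \ref{app:exist} and~\ref{app:metric}. The proofs of statements (2) and (3) do not use statement (1).

\subsection{The mass inequality}
Both \eqref{eq:exact} and the triangle inequality rest on the following lemma.

\begin{lemma}\label{lem:mass}
For a finite measure $\tau\ge0$ and measurable functions $f,g$ with values in $[0,1]$,
\[
\tau(f)^2+\tau(g)^2\le|\tau|^2+\tau(fg)^2 .
\]
\end{lemma}
\begin{proof}
Integrate $\big(1-f(s)f(s')\big)\big(1-g(s)g(s')\big)\ge0$ against $d\tau(s)\,d\tau(s')$.
\end{proof}

\section{Summary}
Partial couplings can be composed directly, and Lemma~\ref{lem:mass} makes the mass defect subadditive under composition. With Minkowski's inequality, this gives the triangle inequality for $\FPGW_\lambda^{1/q}$. The same lemma gives an exact unconstrained form of FPGW. The form with total variation penalty is a different problem, whose value can be smaller by a factor approaching $2$.

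\begin{thebibliography}{99}

\bibitem{villani}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{memoli}
F.~M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{vayer}
T.~Vayer, L.~Chapel, R.~Flamary, R.~Tavenard, and N.~Courty. Fused Gromov--Wasserstein distance for structured objects. \emph{Algorithms}, 13(9):212, 2020.

\bibitem{chapel}
L.~Chapel, M.~Z. Alaya, and G.~Gasso. Partial optimal transport with applications on positive-unlabeled learning. In \emph{NeurIPS}, 2020.

\bibitem{sejourne}
T.~S\'ejourn\'e, F.-X. Vialard, and G.~Peyr\'e. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. In \emph{NeurIPS}, 2021.

\bibitem{thual}
A.~Thual, Q.~H. Tran, T.~Zemskova, N.~Courty, R.~Flamary, S.~Dehaene, and B.~Thirion. Aligning individual brains with fused unbalanced Gromov Wasserstein. In \emph{NeurIPS}, 2022.

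\bibitem{pgw}
Y.~Bai, R.~Diaz Martin, A.~Kothapalli, H.~Du, X.~Liu, and S.~Kolouri. Partial Gromov--Wasserstein metric. In \emph{ICLR}, 2025. arXiv:2402.03664.

\bibitem{fpgw}
Y.~Bai, S.~Wang, H.~Tran, H.~Du, J.~Wang, and S.~Kolouri. Fused partial Gromov--Wasserstein for structured objects. arXiv:2502.09934, 2025.

\bibitem{yz}
T.~Yachimura and X.~Zou. Entropic partial optimal transport and partial Gromov--Wasserstein distance between Gaussian mixtures. arXiv:2608.09265, 2026.

\bibitem{pr}
B.~Piccoli and F.~Rossi. Generalized Wasserstein distance and its application to transport equations with source. \emph{Archive for Rational Mechanics and Analysis}, 211:335--358, 2014.

\bibitem{chhoa}
J.~Chhoa, M.~Ivanitskiy, F.~Jiang, S.~Li, D.~McBride, T.~Needham, and K.~O'Hare. Metric properties of partial and robust Gromov--Wasserstein distances. arXiv:2411.02198, 2024.

\bibitem{zgw}
M.~Bauer, F.~M\'emoli, T.~Needham, and M.~Nishino. The $Z$-Gromov--Wasserstein distance. arXiv:2408.08233, 2024.

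\end{thebibliography}

\appendix

\section{Background from measure theory}\label{app:facts}
Besides the Radon--Nikodym theorem and the Hahn decomposition, we use two standard facts about finite measures on compact metric spaces.
\begin{itemize}
\item \textbf{Compactness.} A sequence of nonnegative measures of bounded mass has a subsequence that converges weakly, that is, against every continuous function.
\item \textbf{Gluing} \cite[Chapter~1]{villani}. If $\alpha\in\Mp(X\times S)$ and $\beta\in\Mp(S\times Y)$ have the same marginal $\kappa$ on $S$, then some $\theta\in\Mp(X\times S\times Y)$ has marginals $\alpha$ on $X\times S$ and $\beta$ on $S\times Y$. Indeed, disintegrate over $\kappa$ and take $\theta=\int\alpha_s\otimes\delta_s\otimes\beta_s\,d\kappa(s)$.
\end{itemize}

\section{Relation between the unbalanced and partial problems}\label{app:relation}
This section proves statement (1) of Theorem~\ref{thm:main}.

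\subsection{The exact reduction}
\begin{proof}[Proof of \eqref{eq:exact}]
On $\Gamma_\le(\mu,\nu)$ the objectives in \eqref{eq:tv}, \eqref{eq:fpgw} and \eqref{eq:exact} coincide. This gives ``$\ge$'' in \eqref{eq:exact}, and also $\FUGW_\lambda\le\FPGW_\lambda$.

Conversely, given $\gamma\in\Mp(X\times Y)$, write $\gamma_1\wedge\mu=f\gamma_1$ and $\gamma_2\wedge\nu=g\gamma_2$ with $0\le f,g\le1$. The plan $\gamma'=f(x)g(y)\gamma$ lies in $\Gamma_\le(\mu,\nu)$ and has $T(\gamma')\le T(\gamma)$. Lemma~\ref{lem:mass} with $\tau=\gamma$ reads
\[
|\gamma_1\wedge\mu|^2+|\gamma_2\wedge\nu|^2\le|\gamma|^2+|\gamma'|^2,
\]
which is the inequality $m(\gamma')\le\Delta(\gamma_1,\mu)+\Delta(\gamma_2,\nu)$.
\end{proof}

\subsection{Comparison with total variation}
\begin{proof}[Proof of \eqref{eq:compare}]
The first inequality was just noted, and the last holds because $T\ge0$. By \eqref{eq:exact}, the middle one follows once we show $\Delta(\alpha,\mu)\le2|\mu^{\otimes2}-\alpha^{\otimes2}|$ for all $\alpha,\mu\in\Mp(X)$.

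Split $X=A\sqcup B$ with $\alpha\ge\mu$ on $A$ and $\alpha\le\mu$ on $B$. Write the masses of $(A,B)$ as $(a+s,b)$ under $\alpha$ and $(a,b+t)$ under $\mu$, where $a,b,s,t\ge0$. Then $\Delta(\alpha,\mu)=2(a+b)(s+t)+s^2+t^2$. Evaluating on the four products of $A$ and $B$ gives
\[
|\mu^{\otimes2}-\alpha^{\otimes2}|\ge V:=2(as+bt)+s^2+t^2+2|at-bs| .
\]
Finally, $\Delta(\alpha,\mu)-V=4\min(at,bs)\le4\sqrt{as\cdot bt}\le2(as+bt)\le V$.
\end{proof}

\subsection{A two-point counterexample}
\begin{proposition}\label{pro:example}
Take the costs of Theorem~\ref{thm:main}\,(3) and any $\omega_2,\lambda>0$. Let $X=Y=\{0,\ell\}\subset\RR$ with the usual distance, where $\omega_2\ell^{rq}=3\lambda$. For $n\ge2$, let $\mu=n\delta_0+n\delta_\ell$ and $\nu=(n+1)\delta_0+(n-1)\delta_\ell$. Then
\[
\FUGW_\lambda(\XX,\YY)\le(4n+2)\lambda<(8n-2)\lambda\le\FPGW_\lambda(\XX,\YY).
\]
\end{proposition}
\begin{proof}
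The plan $n\delta_{(0,0)}+n\delta_{(\ell,\ell)}$ has $T=0$, and both its marginals equal $\mu$. Since $|\nu^{\otimes2}-\mu^{\otimes2}|=(2n+1)+1+1+(2n-1)$, the first bound follows.

Let $\gamma\in\Gamma_\le(\mu,\nu)$ have mass $u$ on the diagonal and $v$ off it. The marginal constraints give $u,v\le2n-1$, so $|\gamma|^2\le\max(u,v)^2+3uv\le(2n-1)^2+3uv$. A diagonal point and an off-diagonal point differ in exactly one coordinate, so $T(\gamma)\ge2uv\,\omega_2\ell^{rq}=6\lambda uv$. Hence
\[
T(\gamma)+\lambda m(\gamma)\ge\lambda\big(8n^2-2(2n-1)^2\big)=(8n-2)\lambda.\qedhere
\]
\end{proof}

Letting $n\to\infty$ completes the proof of statement (1).

\begin{remark}
The proof of \cite[Proposition~C.1]{fpgw} estimates the linear penalty $|\mu-\gamma_1|$, for which the reduction is valid \cite{pr}. It does not carry over to tensor squares, because $(\alpha\wedge\mu)^{\otimes2}$ can be strictly smaller than $\alpha^{\otimes2}\wedge\mu^{\otimes2}$. Using the printed term $\omega_2(L-2\lambda)$ does not help, since it can only increase \eqref{eq:fpgw}. With $\omega_1=0$, the example also refutes the corresponding reduction in \cite[Section~3]{pgw}. It does not affect results about the problems posed on $\Gamma_\le(\mu,\nu)$.
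\end{remark}

\section{Existence of minimizers}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(2)]
We use the direct method. The feasible sets are nonempty: take $\gamma=0$, or $\rho\,\mu\otimes\nu/(|\mu||\nu|)$ for \eqref{eq:fmpgw} with $\rho>0$. If $\lambda=0$, the zero plan solves \eqref{eq:tv}. In all other cases a minimizing sequence has bounded mass, either by the constraints or because the objective of \eqref{eq:tv} is finite at $0$ and at least $\lambda(|\gamma|^2-|\mu|^2)$. So we may assume that it converges weakly.

Its marginals then converge weakly. So do the tensor squares of the plans and of the marginals, since products $\varphi(z)\psi(z')$ of continuous functions span a dense subspace by Stone--Weierstrass. The constraints pass to the limit, as one sees by testing against nonnegative continuous functions. The mass defect converges. Every other term is either the integral of a nonnegative lower semicontinuous function or a total variation norm. Both are suprema of integrals of continuous functions, and hence are weakly lower semicontinuous. The limit is therefore a minimizer.
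\end{proof}

\begin{remark}
Lower semicontinuity is the standing assumption on $L$ and on transport costs in the background sections of \cite{fpgw}. Its existence proof mentions only that $C$ is bounded, which alone is not enough. Take Lebesgue measure on $X=Y=[0,1]$, $\omega_1,\lambda>0$, $L=0$, and $C(x,y)=|x-y|+\mathbf 1_{x=y}$. Every plan has positive objective in \eqref{eq:fpgw}, while small translations modulo $1$ show that the infimum is $0$.
\end{remark}

\section{Metric property of FPGW}\label{app:metric}
This section proves statement (3) of Theorem~\ref{thm:main}. The value $\FPGW_\lambda$ is nonnegative, finite (take $\gamma=0$) and symmetric (exchange the coordinates).

\subsection{Spaces at distance zero}
If $\phi$ realizes $\XX\sim\YY$, the plan $(\mathrm{id},\phi)_\#\mu$ has objective $0$.

Conversely, suppose $\FPGW_\lambda(\XX,\YY)=0$ and let $\gamma$ be a minimizer. As $\lambda>0$, we have $m(\gamma)=0$, so the marginals of $\gamma$ are $\mu$ and $\nu$. The compact set $R=\supp\gamma$ therefore projects onto $\supp\mu$ and onto $\supp\nu$. As $\omega_2>0$, the continuous function $|d_X^r-d_Y^r|^q$ has integral zero against $\gamma^{\otimes2}$, so
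\[
d_X(x,x')=d_Y(y,y')\qquad\text{for all }(x,y),(x',y')\in R .
\]
For such pairs, $x=x'$ if and only if $y=y'$. Thus $R$ is the graph of a bijective isometry $\phi:\supp\mu\to\supp\nu$, and $\gamma=(\mathrm{id},\phi)_\#\mu$. It follows that $\phi_\#\mu=\nu$ and $\omega_1\int\|x-\phi(x)\|^q\,d\mu=0$, that is, $\XX\sim\YY$.

\subsection{The triangle inequality}
The $q$-th root of the objective in \eqref{eq:fpgw} is the $\ell^q$ norm of the nonnegative vector
\[
N(\gamma)=\Big(\omega_1^{1/q}\,\|x-y\|_{L^q(\gamma)},\ \ \omega_2^{1/q}\,\|d_X^r-d_Y^r\|_{L^q(\gamma^{\otimes2})},\ \ \big(\lambda\,m(\gamma)\big)^{1/q}\Big).
\]
Let $\Sp=(S,d_S,\sigma)$, $\gamma\in\Gamma_\le(\mu,\sigma)$ and $\eta\in\Gamma_\le(\sigma,\nu)$. For each plan, $N$ and $m$ refer to the two spaces that it joins.

\textbf{Step 1. Composition.}
Write $\gamma_2=f\sigma$ and $\eta_1=g\sigma$ with $0\le f,g\le1$. The plans $g(s)\gamma\le\gamma$ and $f(s)\eta\le\eta$ have the same marginal $fg\,\sigma$ on $S$. Glue them to a measure $\theta$ on $X\times S\times Y$, and let $\zeta$ be its marginal on $X\times Y$. Then $\zeta_1\le\gamma_1\le\mu$ and $\zeta_2\le\eta_2\le\nu$, so $\zeta\in\Gamma_\le(\mu,\nu)$.

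\textbf{Step 2. The three coordinates.}
We have $|\gamma|=\sigma(f)$, $|\eta|=\sigma(g)$ and $|\zeta|=\sigma(fg)$. Lemma~\ref{lem:mass} gives $|\gamma|^2+|\eta|^2\le|\sigma|^2+|\zeta|^2$, which is the inequality
\[
m(\zeta)\le m(\gamma)+m(\eta).
\]
The marginals of $\theta$ on $X\times S$ and $S\times Y$ are at most $\gamma$ and $\eta$. Minkowski's inequality in $L^q(\theta)$ and in $L^q(\theta^{\otimes2})$ therefore gives
\begin{align*}
\|x-y\|_{L^q(\zeta)}&\le\|x-s\|_{L^q(\gamma)}+\|s-y\|_{L^q(\eta)},\\
\|d_X^r-d_Y^r\|_{L^q(\zeta^{\otimes2})}&\le\|d_X^r-d_S^r\|_{L^q(\gamma^{\otimes2})}+\|d_S^r-d_Y^r\|_{L^q(\eta^{\otimes2})}.
\end{align*}
Since $t\mapsto t^{1/q}$ is subadditive, $N(\zeta)\le N(\gamma)+N(\eta)$ in every coordinate. Taking $\ell^q$ norms, and then infima over $\gamma$ and $\eta$, we obtain
\[
\FPGW_\lambda(\XX,\YY)^{1/q}\le\FPGW_\lambda(\XX,\Sp)^{1/q}+\FPGW_\lambda(\Sp,\YY)^{1/q}.
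\]
Inequality \eqref{eq:relaxed} follows from $(a+b)^q\le2^{q-1}(a^q+b^q)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:borel}
Statement (3) remains true if the inclusions $(X,d_X)\to\RR^d$ are only bounded and Borel. Their continuity was used only to obtain a minimizer of \eqref{eq:fpgw}. Choose continuous maps $u_k,v_k$ converging to the two inclusions in $L^q(\mu)$ and $L^q(\nu)$. By Minkowski's inequality, $\|u_k(x)-v_k(y)\|_{L^q(\gamma)}\to\|x-y\|_{L^q(\gamma)}$ uniformly over $\gamma\in\Gamma_\le(\mu,\nu)$. So $\gamma\mapsto\gamma(C)$ is weakly continuous on that set, and the argument of Appendix~\ref{app:exist} applies.
\end{remark}

\end{document}
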